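# On weak covers of convex bodies by split sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of split sets needed to weakly cover a convex body, that is, to cover it up to a set of volume zero. Dash and Günlük (2013) showed that this number is $k$ for the $k$th dilate of the standard simplex. We show that any convex body in $\mathbb{R}^n$ that is weakly covered by $t$ split sets has a lattice projection, of some dimension $d\ge 1$, with volume at most $t^d/d!$. Their simplex attains this bound. Combined with the recently proved inequality of Makai, the bound implies that $2t+1$ parallel split sets also weakly cover the body. For bodies without central symmetry, known plank theorems only give a number of order $t\sqrt n$. We also find the least volume of the dilated simplex that $t$ split sets can leave uncovered.

## 1 Introduction and definitions

Li and Richard [15] introduced $t$-branch split cuts and conjectured that a certain mixed-integer set with $n$ integer variables has unbounded rank with respect to these cuts when $t=n-1$. Dash and Günlük [9] proved the conjecture. Their starting point is a lemma which says that $k-1$ split sets always miss a positive volume of the $k$th dilate of the standard simplex. As $k$ parallel split sets leave no volume uncovered, nothing is gained on this simplex by using several directions. The proof uses the fact that horizontal slices of the simplex are simplices of the same kind, and it does not extend to general convex bodies.

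In this paper we ask how much can be gained by using several directions on an arbitrary convex body. We prove a volume inequality for which the Dash-Günlük simplex is extremal, and deduce that the gain is bounded by a constant factor that does not depend on the dimension.

### 1.1 Split sets and the Dash-Günlük simplex

For nonzero $\pi\in\mathbb{Z}^n$ and $\gamma\in\mathbb{Z}$, the associated *split set* is

$$S(\pi,\gamma)=\{x\in\mathbb{R}^n:\gamma<\pi^Tx<\gamma+1\}.$$

A *convex body* is a compact convex set with nonempty interior. Following [9], split sets $S_1,\dots,S_t$ *weakly cover* a convex body $K$ if $\mathrm{vol}(K\setminus\cup_iS_i)=0$. Let $\tau(K)$ be the least $t$ for which such split sets exist.

The part of $K$ outside finitely many closed sets is either empty or has positive volume. Therefore $S_1,\dots,S_t$ weakly cover $K$ exactly when their closures cover $K$. We will work more generally with *lattice strips*, which are sets

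$$\{x\in\mathbb{R}^n:\gamma\le\pi^Tx\le\gamma+b\}$$

with $\pi\in\mathbb{Z}^n\setminus\{0\}$, $\gamma\in\mathbb{R}$ and $b>0$. We call $b$ the *thickness* of the strip. The closure of a split set has thickness one.

For $k>0$, let $X^n_k=\mathrm{conv}\{0,ke_1,\dots,ke_n\}$, where the $e_i$ are the unit vectors. In this notation, [9, Lemma 2.1] says that $\tau(X^n_k)=k$ for integer $k$.

Parallel split sets are not always optimal. The square

$$\{x\in\mathbb{R}^2: 0\le x_1+2x_2\le3,\ -1\le 2x_1-x_2\le2\}$$

is weakly covered by $S(e_1,0)$ and $S(e_2,0)$. Two parallel split sets do not suffice, as each coordinate ranges over $[-2/5,7/5]$ and the width in every other integral direction exceeds $2$.

### 1.2 Lattice width and plank theorems

The *lattice width* of $K$ is

$$w(K)=\min_{\pi\in\mathbb{Z}^n\setminus\{0\}}\ \max_{x,x'\in K}\pi^T(x-x').$$

Fewer than $w(K)+2$ parallel split sets in a minimizing direction weakly cover $K$. Our question is therefore how far below $w(K)$ the number $\tau(K)$ can be.

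We have not found this question in the literature, but results on arbitrary strips, or planks, apply to it. The relative width of a plank is its width divided by the width of $K$ in the same direction. For a split set it is at most $1/w(K)$. Bang [6] conjectured that planks covering $K$ have total relative width at least one, which would give $\tau(K)\ge w(K)$. Ball [5] proved the conjecture for centrally symmetric bodies, and it is open in general. The best general bound we know of is due to Bakaev and Yehudayoff [4], and it gives

$$\tau(K)\ge\frac{2}{1+\sqrt n}\,w(K).\tag{1}$$

Bezdek and Hausel posed the related problem of covering the integer points of $K$ by hyperplanes. Talata's bound for that problem, applied to large dilates of $K$, loses a factor of order $n$ (see [7, Section 4] for both).

### 1.3 Lattice projections

A *lattice projection* of dimension $d$, where $1\le d\le n$, is a $d\times n$ integer matrix $A$ with $A\mathbb{Z}^n=\mathbb{Z}^d$. Define

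$$v(K)=\inf_A\ \big(d!\,\mathrm{vol}_d(AK)\big)^{1/d},$$

where $A$ ranges over lattice projections of all dimensions. This quantity is invariant under translation and satisfies $v(\theta K)=\theta v(K)$ for $\theta>0$. Taking $d=1$ shows that $v(K)\le w(K)$. A full-dimensional integral polytope in $\mathbb{R}^d$ has volume at least $1/d!$, and so $v(X_k^n)=k$.

Volumes of lattice projections were used by Kannan and Lovász [13] to bound the covering radius. The normalization above appears in the recent proof of the linear flatness theorem by Wang and Xue [19]. That paper, like the earlier one by Ambro and Ito [2], studies convex bodies through orders of vanishing of Laurent polynomials. We use the same idea, though none of their results.

In the next section we prove that $\tau(K)\ge v(K)$ for every convex body $K$. Known volume inequalities then allow us to replace the factor in (1) by an absolute constant.

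## 2 Main result

Fix a convex body $K\subseteq\mathbb{R}^n$ and nonzero vectors $\pi_i\in\mathbb{Z}^n$ for $i\in T=\{1,\dots,t\}$. The vectors need not be independent or distinct.

For nonempty $I\subseteq T$, let $A_I$ be a matrix whose rows form a basis of the lattice $\mathbb{Z}^n\cap\mathrm{span}\{\pi_i:i\in I\}$, and let $d_I$ be its number of rows. These rows extend to a basis of $\mathbb{Z}^n$, so $A_I$ is a lattice projection. Put

$$v_0=\min_{\emptyset\ne I\subseteq T}\big(d_I!\,\mathrm{vol}_{d_I}(A_IK)\big)^{1/d_I}\ \ge\ v(K).$$

We write $|\alpha|$ for the sum of the entries of a nonnegative vector $\alpha$, and $\mathbb{R}^I$ for the set of vectors in $\mathbb{R}^t$ that are zero outside $I$. Inequalities between vectors are componentwise.

Given a finitely supported function $c:\mathbb{Z}^n\to\mathbb{R}$, define its *moments* and their generating series by

$$\mu_\alpha(c)=\sum_x c(x)\prod_{i\in T}(\pi_i^Tx)^{\alpha_i}\quad(\alpha\in\mathbb{Z}^t_+),$$

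$$g_c(s)=\sum_xc(x)\exp\Big(\sum_{i\in T}s_i\,\pi_i^Tx\Big)=\sum_\alpha\frac{\mu_\alpha(c)}{\alpha_1!\cdots\alpha_t!}\,s^\alpha .$$

The convolution $(c*c')(x)=\sum_zc(z)c'(x-z)$ satisfies $g_{c*c'}=g_cg_{c'}$. If $c$ and $c'$ are supported in $mK$ and $m'K$, then $c*c'$ is supported in $(m+m')K$.

Let $b$ be the vector of thicknesses of strips with normals $\pi_1,\dots,\pi_t$. Our aim is to find an integer $M$ and a function $c$ for which $\mu_{Mb}(c)$ is the only nonzero moment with $\alpha\le Mb$. The support of such a function, scaled by $1/M$ and translated, will contain a point outside all the strips. We build $c$ by convolution from one function for each subset of $T$. These functions come from a standard dimension count.

**Lemma 2.1.** *Let $0<u<v_0$ and let $m$ be a sufficiently large integer. For every nonempty $I\subseteq T$, there is a function $c_I$ supported in $mK\cap\mathbb{Z}^n$ such that*

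*(i) $\mu_\alpha(c_I)=0$ for all $\alpha\in\mathbb{Z}^t_+\cap\mathbb{R}^I$ with $|\alpha|<mu$, and*

*(ii) $\mu_\alpha(c_I)\ne0$ for some $\alpha\in\mathbb{Z}^t_+\cap\mathbb{R}^I$.*

*Proof.* As there are finitely many sets $I$, it suffices to consider one. Write $A=A_I$ and $d=d_I$, and let $E=A(mK\cap\mathbb{Z}^n)$. We first estimate the number of points in $E$.

There is a constant $R>0$ with the following property: if $x\in\mathbb{R}^n$ and $Ax\in\mathbb{Z}^d$, then some $x'\in\mathbb{Z}^n$ within distance $R$ of $x$ has $Ax'=Ax$. To see this, extend $A$ to a unimodular matrix $U$ and round the last $n-d$ coordinates of $Ux$.

Choose $m_0>0$ so that $m_0K$ contains a ball of radius $R$, and let $x_0$ be its center. For $m>m_0$, the set $mK$ contains the ball of radius $R$ around each point of $(m-m_0)K+x_0$. Hence $E$ contains every integer point of $(m-m_0)AK+Ax_0$, and as $m\to\infty$,

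$$\#E\ge(1-o(1))\,m^d\,\mathrm{vol}_d(AK).$$

The polynomials in $d$ variables of degree less than $mu$ form a space of dimension $(1+o(1))(mu)^d/d!$. As $u^d<d!\,\mathrm{vol}_d(AK)$, this dimension is less than $\#E$ for large $m$. There is then a nonzero function $f:E\to\mathbb{R}$ with

$$\sum_{z\in E}f(z)q(z)=0\tag{2}$$

for every polynomial $q$ of degree less than $mu$. For each $z\in E$, choose one point $x_z\in mK\cap\mathbb{Z}^n$ with $Ax_z=z$. Let $c_I(x_z)=f(z)$, and let $c_I$ be zero elsewhere.

For $i\in I$, the form $\pi_i^Tx$ is a linear function of $Ax$, so (2) gives (i). Conversely, each coordinate of $Ax$ is a linear combination of the forms $\pi_i^Tx$ with $i\in I$. If (ii) failed, (2) would therefore hold for all polynomials $q$. This is impossible, as some polynomial agrees with $f$ on the finite set $E$. ∎

We next decide how many copies of each $c_I$ to use. Call a set an *upper polyhedron* if it has the form $\mathrm{conv}(V)+\mathbb{R}^t_+$ for a finite nonempty set $V\subseteq\mathbb{Q}^t_+$. A point $\beta$ of an upper polyhedron is *minimal* if the polyhedron contains no other point $\alpha\le\beta$.

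The *Newton polyhedron* $\Gamma(g)$ of a nonzero power series $g$ in $t$ variables is the convex hull of the exponents of its nonzero terms, plus $\mathbb{R}^t_+$. It is an upper polyhedron, as a subset of $\mathbb{Z}^t_+$ has finitely many minimal elements. We will use the standard identity

$$\Gamma(gg')=\Gamma(g)+\Gamma(g').\tag{3}$$

To verify it, take a strictly positive vector $a$. The terms of a series whose exponents minimize $a^T\alpha$ form a nonzero polynomial, and this polynomial for $gg'$ is the product of those for $g$ and $g'$. So $a^T\alpha$ has the same minimum over both sides of (3), and these minima determine an upper polyhedron.

The next lemma is the step that avoids any loss depending on $n$ or $t$. Its augmentation argument was suggested by Helmke's inductive approach to Fujita's conjecture [12], but it needs only linear programming.

**Lemma 2.2.** *Let $u>0$ be rational and let $b\in\mathbb{Q}^t$ be strictly positive. For each nonempty $I\subseteq T$, let $\Gamma_I$ be an upper polyhedron such that $\Gamma_I\cap\mathbb{R}^I$ is nonempty and all its points $\beta$ satisfy $|\beta|\ge u$. Then there is a rational vector $\lambda=(\lambda_I)\ge0$ with $u|\lambda|\le|b|$ such that $b$ is a minimal point of*

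$$G(\lambda)=\mathbb{R}^t_++\sum_I\lambda_I\Gamma_I .$$

*Proof.* For $\lambda\ge0$, let $Q(\lambda)=\{\alpha\in G(\lambda):\alpha\le b\}$. We need to achieve $Q(\lambda)=\{b\}$. Let $D$ be the set of $\lambda\ge 0$ for which $Q(\lambda)$ is nonempty, and for $\lambda\in D$ define

$$\varphi(\lambda)=\min\{|\alpha|:\alpha\in Q(\lambda)\}\le|b|.$$

Write $\Gamma_I=\mathrm{conv}(V_I)+\mathbb{R}^t_+$. Then $\alpha\in G(\lambda)$ exactly when there are numbers $\eta_{I,\beta}\ge0$ with

$$\alpha\ge\sum_I\sum_{\beta\in V_I}\eta_{I,\beta}\,\beta\qquad\text{and}\qquad\sum_{\beta\in V_I}\eta_{I,\beta}=\lambda_I\ \text{ for all } I.$$

Thus $\varphi(\lambda)$ is the value of a rational linear program in which $\lambda$ occurs only on the right-hand side. It follows that $D$ is a rational polyhedron, and that on $D$ the function $\varphi$ is the maximum of finitely many rational affine functions. The set

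$$C=\{\lambda\in D:\varphi(\lambda)\ge u|\lambda|\}$$

is therefore a finite union of rational polyhedra. It contains $0$, and it is bounded because its points satisfy $u|\lambda|\le|b|$. Choose a rational $\lambda\in C$ that maximizes $|\lambda|$ over $C$, and let

$$J=\{i\in T:\alpha_i<b_i\text{ for some }\alpha\in Q(\lambda)\}.$$

If $J$ is empty, then $Q(\lambda)=\{b\}$ and we are done.

Suppose $J$ is nonempty. By averaging, some $\alpha^*\in Q(\lambda)$ has $\alpha^*_i<b_i$ for all $i\in J$. Take $\beta^*\in\Gamma_J\cap\mathbb{R}^J$, and take $\delta>0$ so small that $\alpha^*+\delta\beta^*\le b$. Obtain $\lambda'$ from $\lambda$ by adding $\delta$ to $\lambda_J$. Then $G(\lambda')=G(\lambda)+\delta\Gamma_J$, and so $\lambda'\in D$.

Now consider any point of $Q(\lambda')$, and write it as $\alpha+\delta\beta$ with $\alpha\in G(\lambda)$ and $\beta\in\Gamma_J$. As $\beta\ge0$, we have $\alpha\in Q(\lambda)$. The definition of $J$ then gives $\alpha_i=b_i$ for all $i\notin J$, which forces $\beta_i=0$ for all $i\notin J$. Hence $\beta\in\Gamma_J\cap\mathbb{R}^J$ and $|\beta|\ge u$. We conclude that

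$$\varphi(\lambda')\ge\varphi(\lambda)+\delta u\ge u|\lambda'|.$$

Thus $\lambda'\in C$, which contradicts the choice of $\lambda$. ∎

A minimal point of a Newton polyhedron need not be an exponent of the series, even when it is integral. To deal with this we use a theorem of Duistermaat and van der Kallen.

**Theorem 2.3 ([10]).** *Let $F$ be a Laurent polynomial in $t$ variables with complex coefficients. If the origin lies in the convex hull of the exponents of its nonzero terms, then $F^r$ has a nonzero constant term for some integer $r\ge1$.*

**Lemma 2.4.** *Let $g$ be a nonzero real power series in $t$ variables, and let $\beta\in\mathbb{Z}^t_+$ be a minimal point of $\Gamma(g)$. Then for some integer $r\ge1$, the coefficient of $s^{r\beta}$ in $g^r$ is nonzero, while the coefficient of $s^\alpha$ is zero for every other $\alpha\le r\beta$.*

*Proof.* The second assertion holds for every $r$, as $r\beta$ is a minimal point of $\Gamma(g^r)=r\Gamma(g)$.

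For the first, note that $\min\{|\alpha|:\alpha\in\Gamma(g),\ \alpha\le\beta\}=|\beta|$. By linear programming duality, there is a vector $\omega\ge0$ with $|\alpha|+\omega^T(\alpha-\beta)\ge|\beta|$ for all $\alpha\in\Gamma(g)$. Setting $a_i=1+\omega_i$ gives a strictly positive vector $a$ such that $\beta$ minimizes $a^T\alpha$ over $\Gamma(g)$.

Let $F$ be the sum of the finitely many terms of $g$ whose exponents satisfy $a^T\alpha=a^T\beta$. As $a$ is strictly positive, the face of $\Gamma(g)$ that minimizes $a^T\alpha$ is the convex hull of the exponents of $F$. This face contains $\beta$. Applying Theorem 2.3 to $s^{-\beta}F$ gives an $r$ for which $s^{r\beta}$ has a nonzero coefficient in $F^r$. Every exponent of $g^r-F^r$ satisfies $a^T\alpha>ra^T\beta$, so $s^{r\beta}$ has the same coefficient in $g^r$. ∎

We can now prove the main result.

**Theorem 2.5.** *Suppose the convex body $K\subseteq\mathbb{R}^n$ is covered by the lattice strips $\{x:\gamma_i\le\pi_i^Tx\le\gamma_i+b_i\}$, $i\in T$. Then for some nonempty $I\subseteq T$,*

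$$\mathrm{vol}_{d_I}(A_IK)\le\frac{(b_1+\dots+b_t)^{d_I}}{d_I!}.$$

*In particular, $b_1+\dots+b_t\ge v(K)$, and $\tau(K)\ge v(K)$ for every convex body $K$.*

*Proof.* Assume to the contrary that $|b|<v_0$. After thickening the strips slightly, we may assume that $b$ is rational. Choose a rational $u$ with $|b|<u<v_0$, take $m$ and the functions $c_I$ from Lemma 2.1, and put $\Gamma_I=\frac1m\Gamma(g_{c_I})$.

By Lemma 2.1(ii), the series $g_{c_I}$ is nonzero and $\Gamma_I$ meets $\mathbb{R}^I$. If $\beta\in\Gamma_I\cap\mathbb{R}^I$, then $m\beta$ is at least a convex combination of exponents of $g_{c_I}$, and the exponents used must all lie in $\mathbb{R}^I$. Lemma 2.1(i) then gives $|\beta|\ge u$. So Lemma 2.2 applies, and yields a rational $\lambda\ge0$ such that $b$ is a minimal point of $G(\lambda)$ and

$$\theta:=|\lambda|\le|b|/u<1.$$

Note that $\lambda\neq 0$, as $b$ is not minimal in $\mathbb{R}^t_+$.

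Let $N$ be a positive integer such that $N\lambda$ and $Nb$ are integral. Let $c_0$ be the convolution in which each $c_I$ occurs $N\lambda_I$ times. It is supported in $Nm\theta K$. By (3), we have $\Gamma(g_{c_0})=Nm\,G(\lambda)$, and $Nmb$ is a minimal point of this polyhedron.

Take $r$ from Lemma 2.4, let $M=rNm$, and let $c$ be the convolution of $r$ copies of $c_0$. Then $c$ is supported in $M\theta K\cap\mathbb{Z}^n$, and

$$\mu_{Mb}(c)\ne0,\qquad\mu_\alpha(c)=0\ \text{ for all other }\alpha\le Mb.\tag{4}$$

The last step is in the spirit of the Combinatorial Nullstellensatz [1]. As $(1-\theta)K$ has positive volume, it contains a point $y$ for which none of the numbers $\ell_i=M(\gamma_i-\pi_i^Ty)$ is an integer. The interval $[\ell_i,\ell_i+Mb_i]$ then contains exactly $Mb_i$ integers. Let $p_i$ be the monic polynomial of degree $Mb_i$ that has these integers as roots. Expanding the product and using (4), we get

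$$\sum_xc(x)\prod_{i\in T}p_i(\pi_i^Tx)=\mu_{Mb}(c)\ne0.$$

Hence some $x\in M\theta K\cap\mathbb{Z}^n$ has $p_i(\pi_i^Tx)\ne0$ for all $i$. As $\pi_i^Tx$ is an integer, it lies outside $[\ell_i,\ell_i+Mb_i]$. This says that $y+x/M$ lies in none of the strips. But $y+x/M\in(1-\theta)K+\theta K=K$, a contradiction. ∎

As $v(X^n_k)=k$, the theorem contains the lemma of Dash and Günlük, and it is tight for every $n$ and $t$. Projections cannot be omitted from the statement, since one split set contains bodies of arbitrarily large volume when $n\ge2$.

To pass to lattice width we use Makai's inequality. It states that every convex body $B\subseteq\mathbb{R}^d$ satisfies

$$\mathrm{vol}_d(B)\,\mathrm{vol}_d\big((B-B)^\circ\big)\ge\frac{d+1}{d!},\tag{5}$$

where $^\circ$ denotes the polar. Lian and Xue [16, Theorem 1.1] recently derived (5) from the symmetric Mahler inequality [17].

**Corollary 2.6.** *Lattice strips that cover a convex body $K\subseteq\mathbb{R}^n$ have total thickness at least $\frac12(n+1)^{1/n}w(K)$. Consequently:*

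*(i) $w(K)/2<\tau(K)<w(K)+2$.*

*(ii) If $t$ split sets weakly cover $K$, then so do $2t+1$ parallel split sets.*

*(iii) If convex bodies $K_1,\dots,K_t$ cover $K$, then $w(K)<2\sum_iw(K_i)$.*

*Proof.* Let $A$ be a lattice projection of dimension $d$, and let $B=AK$. For nonzero $\pi\in\mathbb{Z}^d$, the vector $A^T\pi$ is nonzero and integral, so $w(B)\ge w(K)$. Therefore the symmetric body $w(K)(B-B)^\circ$ has no nonzero integer point in its interior. By Minkowski's theorem, its volume is at most $2^d$. Now (5) gives

$$d!\,\mathrm{vol}_d(B)\ge(d+1)\big(w(K)/2\big)^d.$$

As $(d+1)^{1/d}$ decreases with $d$, we get $v(K)\ge\frac12(n+1)^{1/n}w(K)$, and Theorem 2.5 gives the first claim.

Parts (i) and (ii) follow, since fewer than $w(K)+2$ parallel split sets weakly cover $K$. For (iii), note that $K_i$ lies in a lattice strip of thickness $w(K_i)$. ∎

The factor $\frac12(n+1)^{1/n}$ exceeds the factor in (1) for every $n\ge2$.

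The preprints [16, 17] are needed only for the value of the constant. Kuperberg [14] proved that an origin-symmetric convex body $W\subseteq\mathbb{R}^d$ satisfies $\mathrm{vol}_d(W)\mathrm{vol}_d(W^\circ)\ge3.14^d/d!$. Rogers and Shephard [18] proved that $\mathrm{vol}_d(B-B)\le\binom{2d}{d}\mathrm{vol}_d(B)\le 4^d\,\mathrm{vol}_d(B)$. Using these in place of (5) gives

$$\tau(K)\ge v(K)\ge0.39\,w(K).$$

We next return to cutting planes. The *$t$-branch split closure* of a compact convex set $P\subseteq\mathbb{R}^n\times\mathbb{R}$ is the intersection of the sets $\mathrm{conv}\big(P\setminus\cup_{i=1}^t(S_i\times\mathbb{R})\big)$ over all choices of split sets $S_1,\dots,S_t$. For $\bar x\in\mathrm{int}(K)$ and $\epsilon>0$, let

$$L(K,\bar x,\epsilon)=\mathrm{conv}\big((K\times\{0\})\cup\{(\bar x,\epsilon)\}\big).$$

If $K$ has no interior integer point, then every point $(x,y)$ of this pyramid with $x\in\mathbb{Z}^n$ satisfies $y\le0$. With Theorem 2.5, the argument of [9, Theorem 2.7] applies to other bases and gives an explicit rate.

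**Corollary 2.7.** *Let $K$ be a full-dimensional integral polytope and let $t<v(K)$. Let $\bar x\in\mathrm{int}(K)$, and let $\sigma>0$ satisfy $\bar x-K\subseteq\sigma(K-\bar x)$. Then for every $k\ge 1$, the $k$th $t$-branch split closure of $L(K,\bar x,\epsilon)$ contains $(\bar x,\rho^k\epsilon)$, where*

$$\rho=\frac{v(K)-t}{v(K)+\sigma t}.$$

*Proof.* Fix $t$ split sets, and let $H$ be the convex hull of the part of the pyramid outside them. The set $H$ is compact. It contains $K\times\{0\}$, as the vertices of $K$ are integral.

Let $t/v(K)<\theta<1$. By Theorem 2.5, the body $\bar x+\theta(K-\bar x)$ contains a point $z=\bar x+\theta(z_0-\bar x)$, with $z_0\in K$, that lies in none of the split sets. Then $(z,(1-\theta)\epsilon)\in H$. The point $z_1=\bar x-(z_0-\bar x)/\sigma$ lies in $K$, and $\bar x=(z+\sigma\theta z_1)/(1+\sigma\theta)$. Therefore

$$\Big(\bar x,\ \frac{1-\theta}{1+\sigma\theta}\,\epsilon\Big)\in H.$$

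Letting $\theta$ tend to $t/v(K)$, we obtain $H\supseteq L(K,\bar x,\rho\epsilon)$. As the split sets were arbitrary, the closure contains this smaller pyramid. The closure operation preserves inclusion, so the claim follows by induction on $k$. ∎

The Li-Richard example has $K=X^n_n$ and $\bar x=\frac{n-1}{n}(1,\dots,1)$. For $t=n-1$ we can take $\sigma=n^2/(n-1)-1$, which gives $\rho=1/(n^2+1)$.

Dash and Günlük also showed that $n-1$ split sets leave a volume of at least $\varepsilon_n>0$ of $X_n^n$ uncovered. Their limiting argument gives no value for $\varepsilon_n$. Moments give the best value, by a version of the footprint bound for zeros of polynomials [11]. An inequality of the same form, for Euclidean widths and a special class of simplices, was proved by Bakaev and Polyanskii [3].

**Theorem 2.8.** *Let the convex body $K\subseteq\mathbb{R}^n$ contain a translate of $X^n_k$, where $k\ge t$ is real. Then any split sets $S_1,\dots,S_t$ satisfy*

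$$\mathrm{vol}\big(K\setminus\cup_{i=1}^tS_i\big)\ge(1-t/k)^n\,\mathrm{vol}(K).$$

*Equality holds for $K=X^n_k$ and $S_i=S(e_1,i-1)$. In particular, the best value of $\varepsilon_n$ is $1/n!$.*

*Proof.* Let $S_i=S(\pi_i,\gamma_i)$. As $K=(t/k)K+(1-t/k)K$, we have $K\supseteq X^n_t+Y$ for a translate $Y$ of $(1-t/k)K$.

Fix $y\in[0,1)^n$ such that no $\pi_i^Ty$ is an integer. For each $i$ there is then an integer $\delta_i$ such that, for $x\in\mathbb{Z}^n$, we have $y+x\in S_i$ exactly when $\pi_i^Tx=\delta_i$. Let

$$p(x)=\prod_{i\in T}(\pi_i^Tx-\delta_i),\qquad Z=\{z\in\mathbb{Z}^n:y+z\in Y\}.$$

We claim that $p$ is nonzero at no fewer than $\#Z$ integer points of $X^n_t+Z$.

In this proof we associate with a function $c$ the series $\sum_xc(x)\exp(s^Tx)$ in $n$ variables. Its coefficients are positive multiples of the sums $\sum_xc(x)x^\eta$, so it is nonzero whenever $c$ is. Order monomials by degree, breaking ties lexicographically. Let $x^\alpha$ be the largest monomial of $p$, so that $|\alpha|=t$. Let $c$ be the function whose series is $\prod_j(\exp(s_j)-1)^{\alpha_j}$. It is supported in $X^n_t$, and the smallest monomial of its series is $s^\alpha$.

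Take any nonzero function $h$ supported in $Z$, and let $s^\beta$ be the smallest monomial of its series. The smallest monomial in the series of $c*h$ is $s^{\alpha+\beta}$, whereas the largest monomial of $p(x)x^\beta$ is $x^{\alpha+\beta}$. Therefore

$$\sum_x(c*h)(x)\,p(x)\,x^\beta\ne0.$$

So the linear map $h\mapsto p\cdot(c*h)$ is injective. Its domain has dimension $\#Z$, and its values are supported on the integer points of $X^n_t+Z$ at which $p\ne0$. This proves the claim.

Thus for almost every $y\in[0,1)^n$, the set $K\setminus\cup_iS_i$ contains at least as many points of $y+\mathbb{Z}^n$ as $Y$ does. Integrating over $y$ shows that its volume is at least $\mathrm{vol}(Y)=(1-t/k)^n\mathrm{vol}(K)$.

Finally, the split sets $S(e_1,i-1)$ leave uncovered, up to volume zero, the part of $X^n_k$ with $x_1\ge t$. This part has volume $(k-t)^n/n!$. ∎

## 3 Concluding comments

We have shown that the lattice width of a convex body determines, up to a constant factor and rounding, the number of split sets needed to weakly cover it. Covering every point by open split sets is a very different matter, as some lattice-free sets in $\mathbb{R}^n$ require exponentially many [8].

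We have not decided whether $\tau(K)\ge w(K)$ always holds, as Bang's conjecture predicts. This cannot be obtained from the bound $\tau(K)\ge v(K)$ alone, since the simplex $\mathrm{conv}\{e_1,\dots,e_n,-\sum_ie_i\}$ has $w=2$ and $v=(n+1)^{1/n}$. Our proof also gives no dimension-free bound for arbitrary planks. It uses the fact that, on the integer points, an integral linear form takes few values in an interval.

Another question is whether Theorem 2.8 holds for every convex body with $v(K)$ in place of $k$. Its proof works because $\alpha$ is the smallest exponent in a monomial order, and smallest exponents add under multiplication. The exponent supplied by Lemma 2.4 may lie in the relative interior of a face of the Newton polyhedron, and we do not know how to rule out cancellation there.
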